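# Robust Capacity Planning under Limited Independence: A Nearly Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

We ask how much a planner must know about the dependence among uncertain factors before expected cost is essentially determined. Cost is the value of a linear or semidefinite program of size $n$ whose right-hand side is affine in $K$ factors, and this value is assumed to be finite everywhere and Lipschitz. The factors have arbitrary given marginals of finite support, and any $k$ of them are independent. We prove that $k=O(\varepsilon^{-3/2}\Lambda\ln^3\Lambda)$, where $\Lambda=3+\ln(nK/\varepsilon)$, keeps expected cost within $\varepsilon W$ of its value under full independence. Here $W$ is the expected cost of deviations from the mean, priced at asymptotic rates. For the makespan of any project network, this gives relative error $\varepsilon$. Conversely, a bounded ratio for all projects with $N$ tasks requires $k=\Omega(\log N)$. In the capacity reservation model of Conejo et al. (2021) with complete recourse, planning against any one such distribution is therefore optimal against all of them, up to an explicit shift in the cost target and the riskiness index.

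*Key words:* project management, capacity reservation, distributionally robust optimization, $k$-wise independence

## 1. Introduction

Project companies commit money to outsourced capacity long before they learn how long their tasks will take. The right commitment depends on whether delays occur together, and historical records say little about this. Data may show that a few sources of delay are unrelated. Mutual independence of hundreds of sources, however, is a statement about exponentially many probabilities.

This work asks whether the difference matters. Conejo et al. (2021) write task durations as affine functions of discrete factors, constrain the distribution of those factors, and reserve capacity against the worst distribution that remains. Their exact formulation has a block of constraints for every point of the joint support. Two questions follow. How much joint information is needed before the ambiguity becomes unimportant? Once that information is supplied, does the exponentially large support still matter? We answer both questions when the information is that small groups of factors are independent.

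Worst case project durations under known marginals are studied by Meilijson and Nádas (1979) and Klein Haneveld (1986). Padmanabhan et al. (2021) add partial correlation information. Agrawal et al. (2012) compare the worst distribution with the independent one, and show that the ratio is bounded for monotone submodular costs but can be very large otherwise. Ramachandra and Natarajan (2023) obtain sharp bounds for unions of pairwise independent events. These results do not give a vanishing error for general recourse.

In computer science, limited independence is known to imitate full independence for halfspaces (Diakonikolas et al. 2010) and for circuits of constant depth (Braverman 2010). O'Donnell et al. (2022) construct pseudorandom generators for polytopes with few facets. By contrast, a project cost function can have exponentially many linear pieces, and its network can have any depth.

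The closest earlier work concerns extended formulations. Lee et al. (2015) relate semidefinite factorizations to squares of low degree. A recent preprint (arXiv:2612.35578, Theorem 3.4), which credits ideas of Kothari and Lin, shows that a positive semidefinite function on the Boolean cube is, after noise, close to a positive semidefinite polynomial of low degree. That preprint uses bounded independence to obtain lower bounds on formulation size. Our Theorem 2 is an approximation result of the same kind, and we claim no priority for the cube. We follow that work in spending noise in stages, and in squaring an approximation of a smoothed factor. Our version holds for arbitrary finite marginals, including rare and severe delays. An extremal argument combined with a sequential test makes its degree nearly linear in the logarithm of the reciprocal error.

Our contributions are the following.

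1. We prove that nearly logarithmic independence determines the expected value of every finite, Lipschitz, linear or semidefinite recourse function to within $\varepsilon W$. The required order does not depend on the coefficients or on the finitely supported marginals.
2. For expected makespan, the error is relative. For fixed accuracy and polynomially many factors, the order is optimal within a factor $O((\log\log N)^3)$.
3. At this order of independence, one scenario set built from the marginals serves every capacity reservation instance of a given size with complete recourse, up to an explicit shift.

Section 2 defines the model. Section 3 presents the main theorem, its ingredients and its application. Section 4 gives the lower bound, and Section 5 concludes. Proofs follow the references.

## 2. Model

Section 2.1 describes the cost functions, and Section 2.2 the planner's information and objective.

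### 2.1. Problem description

We write $[K]=\{1,\dots,K\}$, mark random quantities with a tilde, and abbreviate positive semidefinite as PSD.

**Definition 1.** A Lipschitz function $h:\mathbb R^K\to\mathbb R$ is a *recourse function of size $n$* if
$$h(\delta)=\min_w\{c(w,\delta):S(w,\delta)\succeq0\}\qquad\text{for all }\delta,$$
where $c$ is affine and $S$ is an affine map into symmetric $n\times n$ matrices.

A linear program with $n$ inequalities is the diagonal case, where finiteness implies the Lipschitz property. Recourse functions are convex. Their size is preserved by affine substitutions, positive scaling, and the addition of affine functions.

**Example 1.** *Makespan.* A project has $N$ tasks with durations $z=z^0+Z\delta$. Let $\mathrm{Len}(z)$ be the largest total duration of a path in its precedence network. This is the least $v$ for which there are completion times with $z_i\le c_i\le v$ for all $i$, and $c_j\ge c_i+z_j$ whenever $i$ precedes $j$. Its size is at most $(N+1)^2$.

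**Example 2.** *Capacity reservation.* In the model of Conejo et al. (2021), binary vectors $x$ and $y$ reserve general and customized capacity. After $z$ is realized, a linear program selects fast tracking and crashing within that capacity, and pays a convex piecewise linear makespan penalty. Let $h_{x,y}(\delta)$ be the total cost, and $n$ the number of inequalities. We assume that costs are nonnegative and that the last penalty interval, of slope $\bar d$, has no upper limit. Then recourse is complete, and $h_{x,y}$ has size $n$.

### 2.2. Uncertainties and risk

Factor $j$ has a given distribution with finite support $\Omega_j\subset\mathbb R$ and mean $\mu_j$. Let $\Omega=\prod_j\Omega_j$. The symbol $\mathbb E$ without a subscript denotes expectation under full independence. The planner's information set is
$$\mathcal P_k=\{\mathbb P:\ \mathbb P\text{ has the given marginals, and every group of at most }k\text{ factors is independent}\}.$$
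Task durations may still be strongly correlated, since tasks share factors. This set belongs to the family proposed by Conejo et al. (2021).

**Proposition 1.** *For $2\le k\le K$, the set $\mathcal P_k$ can be described by the supports and finitely many upper bounds on expectations, each involving either a function of one factor or a convex function of a linear combination of factors.*

We measure errors on the scale
$$W=\mathbb E\big[h^\infty(\tilde\delta-\mu)\big],\qquad\text{where }h^\infty(\delta)=\lim_{\lambda\to\infty}h(\lambda\delta)/\lambda .$$
The function $h^\infty$ is sublinear and satisfies $h(\delta+\delta')\le h(\delta)+h^\infty(\delta')$. The scale $W$ is nonnegative, and it does not change when an affine function is added to $h$.

For Example 2, let $u(v)=\max_{i\in[M]}\{a_iv+b_i\}$, where $0\le a_1\le\dots\le a_M$ and $u(-1)<u(0)=0$. The underperformance riskiness index for a target $\tau$ and a set of distributions $\mathcal P$ is
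$$\mathrm{URI}_{\mathcal P}(x,y;\tau)=\inf\Big\{\alpha>0:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[u\Big(\frac{h_{x,y}(\tilde\delta)-\tau}{\alpha}\Big)\Big]\le0\Big\}.$$

## 3. A Sufficient Order of Independence

### 3.1. Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $h$ be a recourse function of size $n$, let $0<\varepsilon\le1$, and suppose that*
$$k\ge C\varepsilon^{-3/2}\Lambda\ln^3\Lambda,\qquad \Lambda=3+\ln(nK/\varepsilon).\tag{1}$$
*Then, for all finitely supported marginals and all $\mathbb P\in\mathcal P_k$,*
$$\big|\mathbb E_{\mathbb P}[h(\tilde\delta)]-\mathbb E[h(\tilde\delta)]\big|\le\varepsilon W .$$

**Corollary 1.** *In Example 1, let durations be nonnegative on $\Omega$, and let (1) hold with $n=(N+1)^2$. Then every $\mathbb P\in\mathcal P_k$ satisfies*
$$(1-\varepsilon)\,\mathbb E[\mathrm{Len}(\tilde z)]\le\mathbb E_{\mathbb P}[\mathrm{Len}(\tilde z)]\le(1+\varepsilon)\,\mathbb E[\mathrm{Len}(\tilde z)].$$

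**Remark 1.** In general, $W$ cannot be replaced by $\mathbb E[h]$. For $K$ fair bits and $h(\delta)=(\sum_j\delta_j-K+1)^+$, fixing the parity preserves $(K-1)$-wise independence, but either doubles the expectation or makes it zero.

### 3.2. Approximation by polynomials

A function on $\Omega$ has *degree* at most $d$ if it is a sum of functions of at most $d$ factors each. All members of $\mathcal P_k$ give the same expectation to a function of degree at most $k$. We therefore replace optimal primal and dual solutions by functions of low degree. The difficulty is to keep them nearly feasible under $\mathbb P$, whose support may be a tiny part of $\Omega$.

For each factor, choose an orthonormal basis of functions that contains the constant $1$. The products of these functions form an orthonormal basis on $\Omega$. Let $f^{=d}$ be the part of $f$ spanned by products with exactly $d$ nonconstant terms, and let $f^{>d}=\sum_{i>d}f^{=i}$. The *noise operator* is
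$$T_sf=\sum_d e^{-sd}f^{=d}.$$
For $s\ge0$, it averages $f$ after resampling each factor independently with probability $1-e^{-s}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$.

The first lemma shows that noise lets us test the degree of a matrix factor without losing positivity.

**Lemma 1.** *Let $A$ be a matrix-valued function on $\Omega$. Let $\sigma>0$, $t=1-e^{-\sigma}$ and $\kappa\ge0$. There are a matrix-valued $A'$ and a PSD-valued $Q'$ such that $T_\sigma(AA^\top)=A'A'^\top+Q'$ and, for all $d$,*
$$\|A'^{=d}\|_2^2=\sum_{0\le j\le\kappa}\|A^{=d+j}\|_2^2\,\Pr\big(\mathrm{Bin}(d+j,t)=j\big).$$

The second lemma gives approximation in the fourth moment, which we need in order to square.

**Lemma 2.** *Let $m\ge1$ be an integer and $d\ge m$. Let $B$ take values in a Euclidean space, with $\|B\|_\infty\le b_\infty$, $\|B\|_2\le b_2$ and $\|B^{>d}\|_2\le e^{-10m}b_2$. Then some $q$ of degree at most $\lceil48e^{15}m(d/m)^{3/2}\rceil$ satisfies $\|B-q\|_4\le2e^{-m}\sqrt{b_\infty b_2}$.*

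These lemmas lead to the central approximation result.

**Theorem 2.** *Let $0<\varepsilon\le1$, and let $m\ge2$ be a power of two. There is a positive integer $D=O(\varepsilon^{-3/2}m\log^3m)$, depending only on $\varepsilon$ and $m$, with the following property. For every finite product distribution and every $n\times n$ matrix function $Q$ with $0\preceq Q\preceq I$, there is a PSD-valued $G$ of degree at most $D$ with*
$$\|T_\varepsilon Q-G\|_2\le12ne^{-m}.$$

The link to optimization is the slack factorization of Yannakakis (1991) and Gouveia et al. (2013), rescaled as in Briët et al. (2015). An affine function *supports* $h$ if it is nowhere larger than $h$ and equals $h$ somewhere.

**Lemma 3.** *Let $h$ have size $n$. Consider finitely many points $\delta$ and supporting functions $\varphi$, with $h(\delta)-\varphi(\delta)\le R$ for all pairs. There are PSD $n\times n$ matrices such that $h(\delta)-\varphi(\delta)=\operatorname{tr}(X_\varphi S_\delta)$. Either one of the two families can be chosen to be $\preceq I$, with the other having traces at most $nR$.*

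Let $e_j$ be the $j$th unit vector, and define
$$o_j=h^\infty(e_j)+h^\infty(-e_j),\qquad R=\sum_jo_j\operatorname{diam}(\Omega_j),\qquad \bar\delta=\mu+e^{-\varepsilon}(\delta-\mu).$$

**Proposition 2.** *Let $h$ have size $n$, and let $\varepsilon,\eta\in(0,1]$. Let $m\ge\ln(12n^2/\eta)$ be a power of two, and let $k\ge2D$, with $D$ as in Theorem 2. Write $\bar h(\delta)=h(\bar\delta)$. Then every $\mathbb P\in\mathcal P_k$ satisfies*
$$\mathbb E_{\mathbb P}[\bar h]\le\mathbb E[h]+\eta R\qquad\text{and}\qquad\mathbb E[\bar h]\le\mathbb E_{\mathbb P}[h]+\eta R .$$

Theorem 1 follows by undoing the contraction toward the mean and treating very large values separately.

### 3.3. Solution procedure

We now return to capacity reservation.

**Theorem 3.** *In Example 2, let (1) hold with $n+M$ in place of $n$, and put*
$$\Delta=\frac{2\varepsilon a_M\bar d}{|u(-1)|}\;\mathbb E\Big[\mathrm{Len}\big((\tilde z-\mathbb E\tilde z)^+\big)\Big].$$
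*Let $\mathbb P_0$ be any member of $\mathcal P_k$, and let $(\hat x,\hat y)$ minimize $\mathrm{URI}_{\{\mathbb P_0\}}(\cdot\,;\tau)$ over the feasible reservations. Then*
$$\mathrm{URI}_{\mathcal P_k}(\hat x,\hat y;\tau+\Delta)\le\min_{x,y}\mathrm{URI}_{\mathcal P_k}(x,y;\tau)+\Delta .$$
*Moreover, $\mathbb P_0$ can be chosen from the marginals and $k$ alone, with at most $(KL+1)^k$ scenarios, where $L=\max_j|\Omega_j|$.*

Such a distribution can be constructed by the method of Koller and Megiddo (1994). For fixed $\varepsilon$, the planner then solves one mixed-integer program with quasi-polynomially many scenarios, and no search for a worst case distribution is needed.

## 4. A Necessary Order of Independence

The lower bound uses the standard construction of limited independence from linear codes (see Alon et al. 1986).

**Theorem 4.** *For every $k\ge1$ and prime $q$, there is a project with $N\le q^{9k}$ tasks in parallel chains, whose durations are binary factors, and a distribution $\mathbb P\in\mathcal P_k$ such that*
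$$\mathbb E_{\mathbb P}[\mathrm{Len}(\tilde z)]\ge\frac q8\,\mathbb E[\mathrm{Len}(\tilde z)]>0.$$

Thus every fixed $k$ permits a ratio that grows as a power of $N$, and a bounded ratio requires $k=\Omega(\log N)$. By Corollary 1, when $K$ is polynomial in $N$, order $O(\log N\,(\log\log N)^3)$ gives any fixed relative accuracy.

## 5. Concluding Remarks

This work locates, up to iterated logarithms, the order of independence at which dependence stops mattering for expected project duration. The same order suffices, on the scale $W$, for all recourse functions in Definition 1.

There are two lessons for planners. First, pairwise evidence alone can be badly misleading in a large project. Second, if all groups of the size in (1) are independent, then dependence among larger groups has only a small effect on the quality of a reservation.

The results have limits. The constants are large, so Theorem 3 is a structural guarantee and is not yet a practical algorithm. Integer recourse is not covered. Future research could remove the factor $\ln^3\Lambda$, find the correct dependence on $\varepsilon$, or allow small groups of factors to be weakly dependent.

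## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Operations Research* **60**(1) 150–162.

Alon, N., L. Babai, A. Itai. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* **7**(4) 567–583.

arXiv:2612.35578. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint.

Braverman, M. 2010. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM* **57**(5).

Briët, J., D. Dadush, S. Pokutta. 2015. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* **153**(1) 179–199.

Conejo, A.J., N.G. Hall, D.Z. Long, R. Zhang. 2021. Robust capacity planning for project management. *INFORMS Journal on Computing* **33**(4) 1533–1550.

Diakonikolas, I., P. Gopalan, R. Jaiswal, R.A. Servedio, E. Viola. 2010. Bounded independence fools halfspaces. *SIAM Journal on Computing* **39**(8) 3441–3462.

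Eskenazis, A., P. Ivanisvili. 2020. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields* **178** 235–287.

Gouveia, J., P.A. Parrilo, R.R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* **38**(2) 248–264.

Klein Haneveld, W.K. 1986. Robustness against dependence in PERT: An application of duality and distributions with known marginals. *Mathematical Programming Study* **27** 153–182.

Koller, D., N. Megiddo. 1994. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics* **7**(2) 260–274.

Lee, J.R., P. Raghavendra, D. Steurer. 2015. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC* 567–576.

Liskevich, V.A., M.A. Perelmuter. 1995. Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society* **123**(4) 1097–1104.

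Meilijson, I., A. Nádas. 1979. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* **16**(3) 671–677.

Mendel, M., A. Naor. 2014. Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS* **119** 1–95.

O'Donnell, R., R.A. Servedio, L.-Y. Tan. 2022. Fooling polytopes. *Journal of the ACM* **69**(2).

Padmanabhan, D., K. Natarajan, K. Murthy. 2021. Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming* **186** 209–255.

Ramachandra, A., K. Natarajan. 2023. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics* **37**(2).

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43**(3) 441–466.

# Proofs of Statements

## EC.1. Proof of Proposition 1

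*Proof.* Bounds on indicators of single values fix the marginals. Bounding $\mathbb E_{\mathbb P}(\tilde\delta_i\pm\tilde\delta_j)^2$ by the corresponding values under independence then forces zero covariances.

For each group of $k$ factors, choose a linear combination $\tilde v$ of them that is injective on their joint support. Impose $\mathbb E_{\mathbb P}(\tilde v-t)^+\le\mathbb E(\tilde v-t)^+$ at each possible value $t$ of $\tilde v$. By piecewise linearity and equality of means, the inequality holds for all real $t$. The integral of the difference is $(\mathbb E\tilde v^2-\mathbb E_{\mathbb P}\tilde v^2)/2=0$. Hence the two laws of $\tilde v$ coincide, and the group is independent. Conversely, every member of $\mathcal P_k$ satisfies these constraints. Q.E.D.

## EC.2. Proof of Lemma 1

*Proof.* Let $J\subseteq[K]$ contain each index independently with probability $t$. For fixed $J$, expand $A=\sum_\chi\chi A_{J,\chi}$. Here $\chi$ ranges over the product basis for the factors in $J$, and $A_{J,\chi}$ depends only on the other factors. By orthonormality,
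$$T_\sigma(AA^\top)=\sum_J\Pr(J)\sum_\chi A_{J,\chi}A_{J,\chi}^\top .$$
Form $A'$ by placing side by side the blocks $\sqrt{\Pr(J)}\,A_{J,\chi}$ for which $\chi$ has at most $\kappa$ nonconstant terms. Let $Q'$ be the sum of the remaining terms.

A basis function of $A$ with nonconstant terms on a set $H$ contributes to $A'$ exactly when $|H\cap J|\le\kappa$. It then contributes at degree $|H|-|H\cap J|$. Since $|H\cap J|\sim\mathrm{Bin}(|H|,t)$, Parseval's identity gives the formula. Q.E.D.

## EC.3. Proof of Lemma 2

*Proof.* Step 1 is a vector form of the sector estimate of Liskevich and Perelmuter (1995). Step 2 follows the approach to heat smoothing of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

*Step 1: $\|T_sf\|_4\le\|f\|_4$ for complex $s$ with $|\arg s|\le\pi/3$.* Fix $|\omega|\le\pi/3$, and put $g=T_{\lambda e^{i\omega}}f$. Let $g_j$ be $g$ evaluated after resampling factor $j$. The generator of $T_s$ is $-\sum_j(I-\mathbb E_j)$, where $\mathbb E_j$ averages over factor $j$. By symmetrization,
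$$\frac{d}{d\lambda}\|g\|_4^4=-2\sum_j\mathbb E\operatorname{Re}\Big[e^{i\omega}\big\langle g-g_j,\ |g|^2g-|g_j|^2g_j\big\rangle\Big].$$
Put $v=g-g_j$. Differentiating $|x|^2x$ along the segment from $g_j$ to $g$ shows that the inner product is an average of terms $\zeta^2+|\zeta|^2+|x|^2|v|^2$, where $\zeta=\langle v,x\rangle$. After multiplication by $e^{i\omega}$, each term has real part at least $(2\cos\omega-1)|\zeta|^2\ge0$. So the norm does not increase.

*Step 2: for $0<t\le4$ and integer $r\ge1$, the $L_4$ distance from $T_tB$ to the functions of degree at most $r$ is at most $e^{-rt^{3/2}/12}\|B\|_4$.* Normalize $\|B\|_4=1$. By duality, the distance equals $\mathbb E\langle T_tB,\psi\rangle$ for some $\psi=\psi^{>r}$ with $\|\psi\|_{4/3}\le1$. Define
$$F(\zeta)=\sum_{i>r}\zeta^i\,\mathbb E\langle B^{=i},\psi\rangle .$$
Step 1 gives $|F(e^{-s})|\le1$ on the sector. Since $\pi<2\sqrt3$, it follows that $|F|\le1$ on the disk $|\zeta|\le e^{-2}$. The Schwarz lemma now gives $|F(e^{-s})|\le e^{-2r}$ when $\operatorname{Re}s=4$.

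Consider $F(e^{-s})\exp(rs^{3/2}/12)$ on the triangle $|\arg s|\le\pi/3$, $\operatorname{Re}s\le4$. On the slanted sides, $\operatorname{Re}s^{3/2}=0$. On the vertical side, $|s|^{3/2}\le8^{3/2}<24$. The modulus is thus at most $1$ on the boundary, and the maximum principle at $s=t$ proves the claim.

*Step 3.* Let $t=e^{-10}/d$, and define
$$p(x)=\sum_{j=m}^{2m-1}\binom{2m-1}{j}x^j(1-x)^{2m-1-j}.$$
On $[0,1]$, we have $0\le1-p(x)\le\min\{1,4^m(1-x)^m\}$. For each of $p$ and $1-p$, the absolute values of the coefficients sum to at most $9^m$. Hence $f=B-p(T_t)B$ satisfies
$$\|f\|_\infty\le9^mb_\infty,\qquad\|f\|_2\le\big((4td)^m+e^{-10m}\big)b_2\le2\cdot4^me^{-10m}b_2 .$$
From $\|f\|_4^2\le\|f\|_\infty\|f\|_2$, we obtain $\|f\|_4\le e^{-m}\sqrt{b_\infty b_2}$.

Next, $p(T_t)B$ is a combination of the functions $T_{jt}B$ with $m\le j<2m$, and each $jt\le4$. Apply Step 2 to each of them with $r=\lceil48m(mt)^{-3/2}\rceil$, which is the stated degree. The total error is at most $9^me^{-4m}\|B\|_4\le e^{-m}\sqrt{b_\infty b_2}$. Q.E.D.

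## EC.4. Proof of Theorem 2

*Proof.* Put $\ell=\log_2m$, $\beta=2m/\varepsilon$ and $\theta=C_0\ell^2\beta$, where $C_0\ge240$ is an absolute constant fixed in Step 3. Let $D$ be twice the degree in Lemma 2 for $d=4\theta$. Then $D=O(\varepsilon^{-3/2}m\ell^3)$.

The PSD-valued functions of degree at most $D$ form a closed convex cone. Let $\Phi$ be any linear functional that is nonpositive on this cone and satisfies $|\Phi(f)|\le\|f\|_2$. By separation, it suffices to prove $\Phi(T_\varepsilon Q)\le12ne^{-m}$.

*Step 1: an extremal pair.* Write $\nu(Q)=\mathbb E\operatorname{tr}Q$. Let
$$a=\max\ \frac{e^{\beta s}\,\Phi(T_sU)}{\sqrt{\nu(U)}},$$
where the maximum is over $s\in[0,\varepsilon]$ and nonzero functions $U$ whose values are orthogonal projections. This set is compact.

Any $Q'$ with $0\preceq Q'\preceq I$ equals $\int_0^1\mathbf 1\{Q'>v\}\,dv$, where $\mathbf 1\{Q'>v\}$ is the pointwise spectral projection. If $a\le0$, the result follows at once. Otherwise, for all $s'\in[0,\varepsilon]$,
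$$\Phi(T_{s'}Q')\le ae^{-\beta s'}\int_0^1\sqrt{\nu(\mathbf 1\{Q'>v\})}\,dv\le ae^{-\beta s'}\sqrt{\nu(Q')}.\tag{EC.1}$$
Since $\beta\varepsilon=2m$ and $\nu(Q)\le n$, it is enough to show $a\le12\sqrt n\,e^m$.

Let $(s,U)$ attain the maximum. If $s\le\varepsilon/2$, then $\Phi(T_sU)\le\|U\|_2=\sqrt{\nu(U)}$ gives $a\le e^m$. Assume from now on that $s>\varepsilon/2$.

*Step 2: most of $U$ has low degree.* Let $d_0$ be a random integer with $\Pr(d_0=d)=\|U^{=d}\|_2^2/\nu(U)$. For $0<t\le s$, put $f(v)=\nu(\mathbf 1\{T_tU>v\})/\nu(U)$. Then
$$\int_0^1f(v)\,dv=1,\qquad\int_0^12vf(v)\,dv=\frac{\|T_tU\|_2^2}{\nu(U)}=\sum_d\Pr(d_0=d)e^{-2td}.$$
Apply (EC.1) with $Q'=T_tU$ and $s'=s-t$. Maximality gives $\int\sqrt f\ge e^{-\beta t}$, so $\int(\sqrt f-1)^2\le2\beta t$. The triangle inequality in $L_2(2v\,dv)$ gives $(\int2vf)^{1/2}\ge1-2\sqrt{\beta t}$, and hence $\int2vf\ge1-4\sqrt{\beta t}$.

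Take $t=2/\theta$, which is at most $s$. Markov's inequality for $1-e^{-2td_0}$ yields
$$\Pr(d_0\ge\theta/2)\le\frac{4\sqrt{2\beta/\theta}}{1-e^{-2}}\le5\sqrt{2/C_0}.\tag{EC.2}$$

*Step 3: a sequential test.* For $i=0,\dots,\ell-1$, define
$$\sigma_i=2^i/\beta,\qquad t_i=1-e^{-\sigma_i},\qquad\theta_i=\theta(1+i/\ell),\qquad s_i=\sigma_0+\dots+\sigma_i.$$
Then $t_i\ge\sigma_i/2$, $\beta s_i<2^{i+1}$ and $s_i<\varepsilon/2$. Starting from $A_0=U$, apply Lemma 1 with $\sigma=\sigma_i$ and $\kappa=\theta_it_i$ to obtain
$$T_{\sigma_i}(A_iA_i^\top)=A_{i+1}A_{i+1}^\top+Q_i .$$
By induction, both terms on the right lie between $0$ and $I$. With $B=A_\ell$,
$$T_sU=\sum_{i<\ell}T_{s-s_i}Q_i+T_{s-s_{\ell-1}}(BB^\top).\tag{EC.3}$$

Consider the chain with $j_i\sim\mathrm{Bin}(d_i,t_i)$ and $d_{i+1}=d_i-j_i$. Say that it *stops* at the first $i$ with $j_i>\theta_it_i$, and let $p_i$ be the probability that it stops at $i$. By Lemma 1 and induction,
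$$\nu(Q_i)=p_i\,\nu(U),\qquad\|B^{=d}\|_2^2=\nu(U)\Pr(\text{no stop and }d_\ell=d).$$

We use Chernoff's bounds in the following form. Let $X$ be binomial and $0<\gamma\le\lambda$. If $X$ has mean at most $\lambda$, then $\Pr(X\ge\lambda+\gamma)\le e^{-\gamma^2/(3\lambda)}$. If it has mean at least $\lambda$, then the same bound holds for $\Pr(X\le\lambda-\gamma)$.

Put $c_i=\theta_i-\theta/(2\ell)\in[\theta/2,2\theta]$. Since $d_i\le d_{i-1}$, stopping at $i\ge1$ requires one of the events
$$\{d_{i-1}\ge c_i,\ j_{i-1}\le\theta_{i-1}t_{i-1}\},\qquad\{d_i<c_i,\ j_i>\theta_it_i\}.$$
Use $\lambda=c_it$ and $\gamma=\theta t/(2\ell)$, with $t=t_{i-1}$ and $t=t_i$, respectively. In both cases $t\ge2^i/(4\beta)$, so each event has probability at most $\exp(-\theta t/(24\ell^2))\le\exp(-C_02^i/96)$. For $i=0$, the first event is replaced by $\{d_0\ge\theta/2\}$, which is bounded in (EC.2). Thus
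$$p_0\le5\sqrt{2/C_0}+e^{-C_0/96},\qquad p_i\le2e^{-C_02^i/96}\quad(i\ge1).$$
We can therefore fix an absolute $C_0$ for which $\sum_i\exp(2^{i+1})\sqrt{p_i}\le1/2$. By (EC.1),
$$\sum_{i<\ell}\Phi(T_{s-s_i}Q_i)\le\tfrac12\,ae^{-\beta s}\sqrt{\nu(U)}.\tag{EC.4}$$

*Step 4: the surviving part.* If the chain never stops and $d_\ell>4\theta$, then $d_{\ell-1}>4\theta$ and $j_{\ell-1}\le2\theta t_{\ell-1}$. This has probability at most
$$\exp(-\theta t_{\ell-1}/3)\le\exp(-C_0m/12)\le e^{-20m}.$$
So Lemma 2 applies to $B$ with $d=4\theta$, $b_\infty=\sqrt n$ and $b_2=\sqrt{\nu(U)}$. It gives $q$ of degree at most $D/2$ with
$$\|BB^\top-qq^\top\|_2\le\|B-q\|_4\big(\|B\|_4+\|q\|_4\big)\le6e^{-m}\sqrt{n\,\nu(U)}.$$
The function $T_{s-s_{\ell-1}}(qq^\top)$ is PSD-valued and has degree at most $D$, so $\Phi$ is nonpositive on it. Applying $\Phi$ to (EC.3), using (EC.4), and dividing by $\sqrt{\nu(U)}$, we obtain
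$$ae^{-\beta s}\le\tfrac12ae^{-\beta s}+6\sqrt n\,e^{-m}.$$
Since $\beta s\le2m$, this gives $a\le12\sqrt n\,e^m$. Q.E.D.

## EC.5. Proof of Lemma 3

*Proof.* Choose a feasible pair $(w,\delta)$ for which $S(w,\delta)$ has maximal rank, and let $V$ be the range of this matrix. Averaging shows that every feasible matrix has its range in $V$. On the affine space of pairs with this range property, the constraint compressed to $V$ is strictly feasible.

The minimum of $c(w,\delta)-\varphi(\delta)$ over feasible pairs is zero. Strong duality gives $X_\varphi\succeq0$ such that $c-\varphi-\operatorname{tr}(X_\varphi S)$ has infimum zero on the affine space. Being affine, this function vanishes there. Evaluating $S$ at an optimal $w$ for each $\delta$ gives the factorization.

To rescale, compress all matrices to the span of the ranges of the $S_\delta$. If this span is zero, take all matrices to be zero. Otherwise, let $\bar S$ maximize the determinant over the convex hull of the $S_\delta$. First-order optimality gives $\operatorname{tr}(\bar S^{-1}S_\delta)\le n$. Replace $S_\delta$ by $\bar S^{-1/2}S_\delta\bar S^{-1/2}/n$, which is $\preceq I$. Replace $X_\varphi$ by $n\bar S^{1/2}X_\varphi\bar S^{1/2}$, whose trace is $n\operatorname{tr}(X_\varphi\bar S)\le nR$. Finally, pad with zeros. The same argument applies with the families exchanged. Q.E.D.

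## EC.6. Proof of Proposition 2

*Proof.* Let $\mathcal T$ be $T_\varepsilon$ followed by orthogonal projection onto degree at most $D$. This operator is self-adjoint, fixes constants, and maps the function $\delta$ to $\bar\delta$.

Suppose that $0\preceq Q\preceq I$. Take $G$ from Theorem 2, and put $r(\delta)=|\mathcal TQ(\delta)-G(\delta)|$. Since $r^2$ has degree at most $2D\le k$, and the projection fixes $G$,
$$\mathbb E_{\mathbb P}[r]\le\big(\mathbb E_{\mathbb P}[r^2]\big)^{1/2}=\|\mathcal TQ-G\|_2\le\|T_\varepsilon Q-G\|_2\le\eta/n.$$
As $G$ is PSD-valued, every PSD-valued function $X$ with $\operatorname{tr}X\le nR$ satisfies
$$\mathbb E_{\mathbb P}\operatorname{tr}\big(X(\tilde\delta)\,\mathcal TQ(\tilde\delta)\big)\ge-\eta R.\tag{EC.5}$$

For $\delta\in\Omega$, let $\varphi_\delta(v)=\gamma_0(\delta)+\gamma(\delta)^\top v$ support $h$ at $\bar\delta$. The $j$th coordinate of every subgradient of $h$ lies in $[-h^\infty(-e_j),h^\infty(e_j)]$. If $\gamma'$ is a subgradient at $\delta'\in\Omega$, then
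$$h(\delta')-\varphi_\delta(\delta')\le(\gamma'-\gamma(\delta))^\top(\delta'-\bar\delta)\le R.$$
Lemma 3 therefore gives
$$h(\delta')-\gamma_0(\delta)-\gamma(\delta)^\top\delta'=\operatorname{tr}\big(X(\delta)S(\delta')\big),\qquad\delta,\delta'\in\Omega.\tag{EC.6}$$

First, scale so that $S\preceq I$. Apply $\mathcal T$ to (EC.6) in the variable $\delta'$, and then set $\delta'=\delta$. The left side becomes $\mathcal Th(\delta)-h(\bar\delta)$. Since $\mathbb E_{\mathbb P}[\mathcal Th]=\mathbb E[h]$, the first inequality follows from (EC.5).

Second, scale so that $X\preceq I$. Apply $\mathcal T$ in the variable $\delta$, and then set $\delta'=\delta$. The left side becomes $h(\delta)-g(\delta)$, where $g(\delta)=\mathcal T\gamma_0(\delta)+(\mathcal T\gamma)(\delta)^\top\delta$ has degree at most $D+1\le k$. Hence $\mathbb E_{\mathbb P}[g]=\mathbb E[g]$. By self-adjointness, $\mathbb E[g]$ is the expectation of $\gamma_0(\delta)+\gamma(\delta)^\top\bar\delta=\bar h(\delta)$. The second inequality follows from (EC.5). Q.E.D.

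## EC.7. Proof of Theorem 1 and Corollary 1

*Proof. Step 1: undoing the contraction.* Translate so that $\mu=0$, and put $\rho=e^{-\varepsilon}$. Apply Proposition 2 to $h(\lambda\delta)/\lambda$, which has the same size and the same $R$. Letting $\lambda\to\infty$ gives $\rho\,\mathbb E_{\mathbb P}[h^\infty]\le W+\eta R$.

Also, $h(\delta)\le h(\rho\delta)+(1-\rho)h^\infty(\delta)$. Combining this with Proposition 2 for $h$ gives
$$\mathbb E_{\mathbb P}[h]\le\mathbb E[h]+\eta R+(e^\varepsilon-1)(W+\eta R),\qquad\mathbb E[h]\le\mathbb E_{\mathbb P}[h]+\eta R+\varepsilon W.$$
Thus, for any finitely supported marginals,
$$|\mathbb E_{\mathbb P}[h]-\mathbb E[h]|\le2\varepsilon W+3\eta R.\tag{EC.7}$$

*Step 2: removing $R$.* Subtract an affine function so that $h\ge0=h(0)$. Then $h^\infty\ge0$, and both $h$ and $h^\infty$ are $o_j$-Lipschitz in coordinate $j$. Conditioning on factor $j$ and using Jensen's inequality gives
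$$W\ge\mathbb E\big[h^\infty(\tilde\delta_je_j)\big]=o_j\,\mathbb E|\tilde\delta_j|/2.$$

Call coordinate $j$ *large* if $|\delta_j|>(K^2/\varepsilon)\mathbb E|\tilde\delta_j|$. This has probability at most $\varepsilon/K^2$. Let $\delta^\circ$ be $\delta$ with its large coordinates set to zero. For $g\in\{h,h^\infty\}$,
$$\Big|g(\delta)-g(\delta^\circ)-\sum_{j\text{ large}}g(\delta_je_j)\Big|\le2\sum_{j\text{ large}}\ \sum_{i\ne j}o_i|\delta_i|.\tag{EC.8}$$
This is trivial if no coordinate is large. Otherwise, fix a large $j$. Then $|g(\delta)-g(\delta_je_j)|\le\sum_{i\ne j}o_i|\delta_i|$, and the remaining terms together obey the same bound.

Under pairwise independence, the right side of (EC.8) has expectation at most $4\varepsilon W$. The expectation of the sum on the left depends only on the marginals. Therefore,
$$|\mathbb E_{\mathbb P}[h]-\mathbb E[h]|\le\big|\mathbb E_{\mathbb P}[h(\tilde\delta^\circ)]-\mathbb E[h(\tilde\delta^\circ)]\big|+8\varepsilon W.$$

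The vector $\tilde\delta^\circ$ is again $k$-wise independent under $\mathbb P$. Let $R^\circ$ and $W^\circ$ be its parameters. Then $R^\circ\le4K^3W/\varepsilon$. Since $-\mathbb E\tilde\delta^\circ=\mathbb E\sum_{j\text{ large}}\tilde\delta_je_j$, sublinearity and (EC.8) give
$$W^\circ\le\mathbb E\Big[h^\infty(\tilde\delta^\circ)+\sum_{j\text{ large}}h^\infty(\tilde\delta_je_j)\Big]\le(1+4\varepsilon)W\le5W.$$
Apply (EC.7) to $\tilde\delta^\circ$ with $\eta=\varepsilon^2/K^3$. The total error is at most $30\varepsilon W$. The least admissible $m$ in Proposition 2 is $O(\Lambda)$, so replacing $\varepsilon$ by $\varepsilon/30$ proves the theorem.

For the corollary, $h^\infty(\delta)=\mathrm{Len}(Z\delta)$. Since $\mathrm{Len}$ is monotone and mean durations are nonnegative, $W=\mathbb E[\mathrm{Len}(\tilde z-\mathbb E\tilde z)]\le\mathbb E[\mathrm{Len}(\tilde z)]$. Q.E.D.

## EC.8. Proof of Theorem 3

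*Proof.* Fix $(x,y)$, and let $g_{\tau,\alpha}=\max_i\{a_i(h_{x,y}-\tau)+b_i\alpha\}$. The constraint defining the index is $\mathbb E_{\mathbb P}[g_{\tau,\alpha}]\le0$. Since $a_i\ge0$, the function $g_{\tau,\alpha}$ has size $n+M$.

A change $v$ in durations can be absorbed by postponing completion times, at a cost of at most $\bar d\,\mathrm{Len}(v^+)$. Hence $g_{\tau,\alpha}^\infty(\delta)\le a_M\bar d\,\mathrm{Len}((Z\delta)^+)$. Two applications of Theorem 1 give, for every $\mathbb P\in\mathcal P_k$,
$$\mathbb E_{\mathbb P}[g_{\tau,\alpha}]\le\mathbb E_{\mathbb P_0}[g_{\tau,\alpha}]+\Delta|u(-1)|.$$
Since $b_i-a_i\le u(-1)$ for every $i$, we also have $g_{\tau+\Delta,\alpha+\Delta}\le g_{\tau,\alpha}-\Delta|u(-1)|$. It follows that
$$\mathrm{URI}_{\mathcal P_k}(x,y;\tau+\Delta)\le\mathrm{URI}_{\{\mathbb P_0\}}(x,y;\tau)+\Delta.$$
Apply this at $(\hat x,\hat y)$, and use its optimality together with $\mathrm{URI}_{\{\mathbb P_0\}}\le\mathrm{URI}_{\mathcal P_k}$.

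Finally, $\mathcal P_k$ is a nonempty polytope defined by nonnegativity and at most $\sum_{i\le k}\binom KiL^i\le(KL+1)^k$ equations. Any extreme point has at most that many positive entries. Q.E.D.

## EC.9. Proof of Theorem 4

*Proof.* Let $\ell=kq^2$, and let $r$ be the least integer with $q^r\ge(eq^3)^k$. We have
$$\sum_{i<k}\binom\ell iq^i<(e\ell q/k)^k\le q^r.$$
So we can greedily choose $v_1,\dots,v_\ell\in\mathbb F_q^r$, any $k$ of which are linearly independent.

Take $q^r$ parallel chains of $\ell$ tasks. Then $N\le kq^3(eq^3)^k\le q^{9k}$. Independently for each chain, draw $\xi$ uniformly from $\mathbb F_q^r$. Give task $i$ of that chain duration $1$ if $\xi^\top v_i=0$, and duration $0$ otherwise. The durations are $k$-wise independent, each with mean $1/q$. Some chain has $\xi=0$ with probability at least $1-1/e$, so the expected makespan is at least $kq^2/2$.

Under full independence, each chain has length $\mathrm{Bin}(\ell,1/q)$. Bounding the exponential of the maximum by the sum of exponentials gives
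$$\mathbb E[\mathrm{Len}(\tilde z)]\le\ln q^r+(e-1)\ell/q\le k(1+4\ln q)+2kq\le4kq .$$
The ratio is therefore at least $q/8$. Q.E.D.
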